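# The Computational Price of Unconverted AC Loops in Hybrid Transmission Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Utschick proved that converting all lines outside a spanning tree to HVDC makes the semidefinite relaxation of the optimal power flow (OPF) problem exact, provided that injections have no lower bounds. This paper determines, in the same model, the worst-case cost of leaving $k$ of these lines unconverted. Already for $k=1$, the problem is strongly NP-hard, even in strictly feasible grids with identical AC lines, the voltage band 0.9–1.1 p.u., and angle limits below 18°. For every $k$, a solution with scaled tolerance $\varepsilon$ on cost and constraints is computed in time $2^{O((k/\varepsilon)\log(1/\varepsilon))}$ times a polynomial. Under the Satisfiability Hypothesis, the exponent cannot be lowered to $(k/\varepsilon)^{1-\delta}$ for any $\delta>0$. Without any hypothesis, it is shown that in some grids with one AC loop, every semidefinite relaxation that is exact for all positive prices has superpolynomial size.

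## I. Introduction

Converting an AC line to high-voltage direct current (HVDC) adds capacity and controllability to an existing corridor. Hotz and Utschick [1] showed that it can also simplify the operation of the grid. If the remaining AC lines form a spanning tree, the OPF problem without lower bounds on injections is solved by a semidefinite program. This architecture was extended in [2], and Farivar and Low [3] obtained a related result with phase shifters.

Converter stations are expensive, so it is natural to ask whether some conversions can be saved. Standard relaxations may fail on loops, although some classes of meshed grids remain tractable [4], [5]. Such failures do not exclude other efficient methods. Indeed, each remaining loop adds only one scalar condition, namely that its angle differences sum to a multiple of $2\pi$ [3], [4].

The known hardness results do not settle this question. The weak NP-hardness on trees, due to Lehmann *et al.* [6], uses the lower bounds on injections that [1] omits. The strong NP-hardness proof of Bienstock and Verma [7] uses lossless lines and an unbounded number of loops. Moreover, Bienstock and Muñoz [8] approximate the OPF problem in time polynomial in the grid size and $1/\varepsilon$ if the treewidth is bounded. This covers pure AC grids with a fixed number of loops.

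Thus, HVDC lines without AC loops are tractable, and so are a few AC loops without HVDC lines. In this work, it is shown that their combination is not. With no loop, the running time is polynomial in $\log(1/\varepsilon)$. With one loop, the Satisfiability Hypothesis implies that it is $\exp((1/\varepsilon)^{1\pm o(1)})$ in the worst case.

Several known ideas are used. Tightening a relaxed branch variable along a direction that harms no constraint follows [9], [4]. Distributing an angle mismatch over lines parallels the phase shifter settings in [3]. Forcing binary values with one nonconvex inequality is classical in quadratic programming, cf. [10]. The contribution here is to realize such an inequality with one physical loop, at the same scale of tolerance at which the algorithm can ignore that loop.

### A. Contributions and Outline

Section II states the model, and Section III defines approximate solutions. Section IV gives the algorithm for $k$ loops. Section V proves the nearly matching lower bound and the unconditional bound on semidefinite relaxations. It also shows that one loop is NP-hard at a *constant* tolerance if the angles may not wind around it. Section VI concludes the paper.

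### B. Notation

The imaginary unit is $\mathbf i$. The superscripts $*$, $\mathrm T$, and $\mathrm H$ denote the conjugate, transpose, and conjugate transpose. For a vector or matrix, $\|\cdot\|_1$ is the sum of the moduli of all entries. The bit length of an instance is $|I|$.

## II. System Model

### A. Architecture

The grid consists of buses, AC branches, and directed DC branches. The AC subgrid connects all buses and has no self-loops or parallel branches.

**Definition 1.** A grid with $N$ buses has *$k$ AC loops* if it has $N-1+k$ AC branches.

Hence, $k$ counts the unconverted lines outside a spanning tree, and [1] treats $k=0$.

### B. Electrical Model

The model is that of [1]. A *state* $(\mathbf v,\mathbf p)$ consists of the complex bus voltages $V_i$ and the DC flows. A DC branch with flow $p\ge0$ and loss factor $\eta$ draws $p$ and delivers $(1-\eta)p$. The active injection $P_i$ is the net active power that bus $i$ feeds into the grid. For an AC branch $e=(i,j)$, let $W_e=V_i^*V_j$, and let $\rho_e\neq0$ be its total transformer ratio.

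The requirements of [1] are retained. AC branches are passive, lossy, and inductive, and their shunt admittances do not exceed the series admittance in modulus. The angle $-\arg\rho_e$ lies in the permitted range of $\arg W_e$, which is a subinterval of $(-\pi/2,\pi/2)$.

## III. Optimal Power Flow

### A. Problem Formulation

The OPF problem of [1] reads

$$\text{minimize } f_0(\mathbf v,\mathbf p)\quad\text{subject to } f_m(\mathbf v,\mathbf p)\le d_m,\quad m=1,\dots,M,\tag{1}$$

where $f_m=\mathbf v^{\mathrm H}\mathbf C_m\mathbf v+\mathbf c_m^{\mathrm T}\mathbf p$ with Hermitian $\mathbf C_m$. Voltage magnitudes, voltage drops, angle differences, and DC flows have two-sided limits. Currents and active and reactive injections have upper limits. An angle limit $\pm\bar\vartheta$ is expressed by $\operatorname{Re}W_e\ge0$ and $|\operatorname{Im}W_e|\le\tan\bar\vartheta\operatorname{Re}W_e$.

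Since the total loss is $\sum_iP_i$, the objective is

$$f_0=\sum_i(\gamma_i+\tilde\gamma)P_i,\tag{2}$$

with generation prices $\gamma_i\ge0$ and loss weight $\tilde\gamma>0$. The data of (1) and the ratios $\rho_e$ are assumed to have rational real and imaginary parts. All voltage bands lie within $[1/2,2]$ p.u.

**Proposition 1** ([1, Ths. 2–4]). For $m=0,\dots,M$, the off-diagonal entries of $\mathbf C_m$ vanish outside the AC branches, and $\operatorname{Re}(\rho_e^*[\mathbf C_m]_{i,j})\le0$ for every AC branch $e=(i,j)$.

The proof in [1] treats each branch separately and does not use acyclicity.

### B. Approximate Solutions

Accuracy is measured by the scaled tolerance of [8]. Let $\mu_m=\|\mathbf C_m\|_1+\|\mathbf c_m\|_1$, and let $f^\star$ be the optimal value of (1).

**Definition 2.** A state is *$\varepsilon$-feasible* if $f_m\le d_m+\varepsilon\mu_m$ for $m=1,\dots,M$. It is an *$\varepsilon$-solution* if also $f_0\le f^\star+\varepsilon\mu_0$.

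The principal angle differences around a loop sum to $2\pi z$, where the integer $z$ is the *winding number*, cf. [11]. Formulations that limit the differences of real-valued bus angles enforce $z=0$. In the *winding-free problem*, both the optimum and the $\varepsilon$-solutions are accordingly restricted to states with $z=0$ on all loops.

## IV. Upper Bound

**Theorem 1.** For every feasible instance of (1) with $k$ AC loops and every $\varepsilon\in(0,1/2]$, an $\varepsilon$-solution can be computed in time

$$2^{O((k/\varepsilon)\log(1/\varepsilon))}\cdot\operatorname{poly}\big(|I|,\log(1/\varepsilon)\big).$$

*Proof:* See Appendix A. ∎

The number and placement of the DC branches are unrestricted. The reason is that a path of $\Omega(1/\varepsilon)$ lines absorbs any angle mismatch within the tolerance. Only the voltages on the shorter paths must be enumerated, and these contain $O(k/\varepsilon)$ buses.

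## V. Lower Bounds

Fix a rational line impedance with $R>0$ and $X/R\ge6$, and a rational loss factor $\eta\in[0,1)$. The test system of [1] has $X/R=10$ and $\eta=3.5\%$.

**Definition 3.** A grid is *uniform* if

1. all AC branches have this impedance, and there are no shunts or transformers,
2. all DC branches have loss factor $\eta$,
3. all voltage bands are $[0.9,1.1]$ and all angle limits are below 18°, and
4. some feasible state satisfies all constraints except the DC flow limits strictly, as in [1, Assumption 1].

### A. Mathematical Preliminaries

Write $1.1^2/(R+\mathbf iX)=g-\mathbf ib$, so that $b\ge6g>0$. Let $U_i=|V_i|/1.1$. A line from $i$ to $j$ with angle drop $\vartheta=\arg(V_iV_j^*)$ draws the active power

$$gU_i^2+U_iU_j(b\sin\vartheta-g\cos\vartheta)$$

from $i$. It delivers $U_iU_j\tilde G(\vartheta)-gU_j^2$ to $j$, where $\tilde G(\vartheta)=b\sin\vartheta+g\cos\vartheta$. For $U_i=U_j=1$, these two quantities are

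$$F(\vartheta)=b\sin\vartheta+g(1-\cos\vartheta),\qquad G(\vartheta)=b\sin\vartheta-g(1-\cos\vartheta).$$

Let $t=2\arctan(1/20)$ and $\theta=3t\approx0.2998$. From $b\ge6g$ it follows that

$$b/2\le F',G'\le2b\ \text{ on }[-0.32,0.32],\qquad F''\le-b/10\ \text{ on }[0.28,0.32],\tag{3}$$

$$\tilde G(t)+\tilde G(3t)\ge0.39\,b+1.95\,g>4g.\tag{4}$$

### B. Construction

Let $\Phi$ be a CNF formula with $n$ variables and at most three literals per clause, in which each variable occurs in at most $\Delta$ clauses. For $1\le k\le n$, put $L=\lceil n/k\rceil$. Add unused variables to obtain $k$ groups of $L$ variables, so that $kL\le2n$.

The construction has an amplitude $a\in(0,0.01]$ and a slack $\sigma\ge0$. Define

$$\xi=1-\eta,\qquad F_\pm=F(\theta\pm a),\qquad G_\pm=G(\theta\pm a),\qquad u=\frac{G_+-G_-}{\Delta}\ge\frac{ba}{\Delta}.$$

*1) Connectors:* A connector $i\leadsto j$ consists of a new bus $Z$, a line from $i$ to $Z$ with angle limit $\pm t$, and a line from $j$ to $Z$ with angle limit $\pm3t$. The injection at $Z$ is limited by $P_Z\le-G(t)-G(3t)+\sigma$. The *nominal draws* of the connector are $F(t)$ at $i$ and $F(3t)$ at $j$.

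*2) AC subgrid:* Each literal $\ell$ has a line $A_\ell\to B_\ell$ with angle drop $\vartheta_\ell$ and limit $\pm(\theta+a)$. Each variable $\nu$ has a hub $H_\nu$ and the segment

$$A_\nu\to B_\nu\leadsto H_\nu\leadsto A_{\neg\nu}\to B_{\neg\nu}\leadsto A_{\nu'},$$

where $\nu'$ is the cyclic successor of $\nu$ in its group. Each group thus forms a ring of $8L$ lines.

Each clause $K$ has two buses, $K$ and $K'$. List one hub of each ring and all clause buses, and join consecutive entries by connectors. The AC subgrid is then connected and has exactly $k$ loops.

*3) DC branches:* All minimum flows are zero. The branches are

- $H_\nu\to A_\ell$ for $\ell\in\{\nu,\neg\nu\}$, with capacity $F_+/\xi$,
- $B_\ell\to K$ for $\ell\in K$, with flow $p_{\ell K}\le u$, and
- $K\to K'$, with flow $\xi r_K\le\xi u$.

*4) Limits and prices:* The active injection limit of each remaining bus is the sum of $\sigma$, the nominal draws of its connectors, and the entry below.

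| Bus | $A_\ell$ | $B_\ell$ | $H_\nu$ | $K$ | $K'$ |
|---|---|---|---|---|---|
| Limit | $0$ | $-G_-$ | $(F_++F_-)/\xi$ | $0$ | $0$ |
| Price $\gamma_i$ | $0$ | $1$ | $0$ | $0$ | $2/\xi^2$ |

Voltage drops are limited to $\pm5\%$. The current and reactive power limits are constants large enough never to bind.

*5) Nominal states:* Every truth assignment defines a state as follows. All $U_i$ equal $1$, and the connector lines have drops $t$ and $3t$. True literals have $\vartheta_\ell=\theta+a$, and false literals have $\vartheta_\ell=\theta-a$. The drops along each segment sum to $2\theta+3(t-3t)=0$, so they define winding-free voltages.

The hub sends $F(\vartheta_\ell)/\xi$ to $A_\ell$. Each satisfied clause has $p_{\ell K}=r_K=u$ for one of its true literals. All other DC flows vanish. This state is feasible, since a true literal exports at most $\Delta u=G_+-G_-$.

If $\sigma>0$, multiplying all voltage magnitudes and angle drops by a factor slightly below one gives strict feasibility. The grid is then uniform.

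### C. Rigidity of the Construction

The next two lemmas concern an $\varepsilon$-feasible state, where $0\le\sigma\le\varepsilon$ and $\varepsilon$ is below a small constant. This constant and all implied constants depend only on $g,b,\eta,\Delta$.

**Lemma 1.** Every bus has $U_i=1+O(\varepsilon)$. The two drops of every connector are $t+O(\varepsilon)$ and $3t+O(\varepsilon)$.

*Proof:* The voltage constraints give $9/11-O(\varepsilon)\le U_i\le1+O(\varepsilon)$. An angle limit $\pm\bar\vartheta$ then gives $\sin(|\vartheta|-\bar\vartheta)\le O(\varepsilon)$. As $|\vartheta|\le\pi$ and $\bar\vartheta\ge t$, this implies $|\vartheta|\le\bar\vartheta+O(\varepsilon)$.

Consider a connector $i\leadsto j$. Clip its three magnitudes and its drops $\vartheta_1,\vartheta_2$ to their permitted ranges, which changes them by $O(\varepsilon)$. The load $G(t)+G(3t)$ minus the power delivered to $Z$ equals

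$$\begin{aligned}&U_ZU_i\,[G(t)-G(\vartheta_1)]+U_ZU_j\,[G(3t)-G(\vartheta_2)]\\&\quad+U_Z(1-U_i)\tilde G(t)+U_Z(1-U_j)\tilde G(3t)\\&\quad+(1-U_Z)\big[\tilde G(t)+\tilde G(3t)-2g(1+U_Z)\big].\end{aligned}$$

By (3) and (4), these five terms are at least positive constant multiples of the nonnegative numbers $t-\vartheta_1$, $3t-\vartheta_2$, $1-U_i$, $1-U_j$, and $1-U_Z$. The constraint at $Z$ bounds their sum by $O(\varepsilon)$. Since every bus belongs to a connector, the claim follows. ∎

**Lemma 2.** There are $x_\ell\in[-a,a]$ with $\vartheta_\ell=\theta+x_\ell+O(\varepsilon)$. With $s_\nu=x_\nu+x_{\neg\nu}$ and $\varphi_\nu=2a^2-x_\nu^2-x_{\neg\nu}^2\ge0$, they satisfy

$$\sum_Kp_{\ell K}\le G(\theta+x_\ell)-G_-+O(\varepsilon),\tag{5}$$

$$s_\nu\le-\varphi_\nu/40+O(\varepsilon),\tag{6}$$

and, for every ring with winding number $z$,

$$\sum_{\nu\in\text{ring}}s_\nu=2\pi z+O(\varepsilon L).\tag{7}$$

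*Proof:* By Lemma 1, all connector draws are nominal up to $O(\varepsilon)$. The constraint at $B_\ell$ therefore gives

$$\sum_Kp_{\ell K}\le G(\vartheta_\ell)-G_-+O(\varepsilon).$$

As $p_{\ell K}\ge-\varepsilon$, (3) yields $\vartheta_\ell\ge\theta-a-O(\varepsilon)$. The angle limit yields $\vartheta_\ell\le\theta+a+O(\varepsilon)$. Clipping $\vartheta_\ell-\theta$ to $[-a,a]$ defines $x_\ell$ and proves (5).

Adding the constraints at $A_\nu$ and $A_{\neg\nu}$ to $\xi$ times the constraint at $H_\nu$ gives

$$F(\theta+x_\nu)+F(\theta+x_{\neg\nu})\le F_++F_-+O(\varepsilon).$$

By (3), the function $F(\theta+x)+bx^2/20$ is concave on $[-a,a]$. Hence,

$$F(\theta+x)\ge\frac{F_++F_-}{2}+\frac{F_+-F_-}{2a}\,x+\frac b{20}(a^2-x^2).$$

The coefficient of $x$ lies in $[b/2,2b]$, so the last two inequalities imply (6).

Finally, the drops along the segment of $\nu$ sum to $s_\nu+O(\varepsilon)$, which proves (7). ∎

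For $\varepsilon=0$ and $z=0$, relations (6) and (7) force $(x_\nu,x_{\neg\nu})=\pm(a,-a)$ throughout the ring. One loop thus enforces $L$ binary decisions.

The decisions are robust if $a^2\gg\varepsilon$. The ring could evade them by changing its winding number, but the prices make this too expensive if $a^2L\ll1$. Both conditions can be met with $L$ proportional to $1/\varepsilon$, which is the scale in Theorem 1.

### D. Running Time

**Theorem 2.** For every $\Delta$ and $\kappa>0$, there is a constant $\varepsilon_0>0$ with the following property. Given $\Phi$ as above and $1\le k\le n$, one can construct in polynomial time a uniform grid with $k$ AC loops, $O(n)$ buses, and bounded degree, whose data are ratios of polynomially bounded integers. If $\Phi$ is satisfiable, every $\varepsilon$-solution with

$$\varepsilon=\varepsilon_0/\lceil n/k\rceil$$

yields, in polynomial time, an assignment that violates at most $\kappa n$ clauses. For the winding-free problem, the same statement holds with $\varepsilon=\varepsilon_0$.

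*Proof:* See Appendix B. ∎

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [12] states that, for every $\delta>0$, no deterministic algorithm decides 3-SAT with $S$ variables and clauses in time $2^{O(S^{1-\delta})}$. The stronger Exponential Time Hypothesis, whose recent refutation is discussed in [13], is not used.

**Corollary 1.** The following statements hold for uniform grids of bounded degree.

1. With one AC loop, the OPF problem is strongly NP-hard: unless P = NP, no algorithm finds an $\varepsilon$-solution in time $\operatorname{poly}(|I|,1/\varepsilon)$, even for data written in unary.
2. Under SH, no algorithm finds an $\varepsilon$-solution in time $2^{O((k/\varepsilon)^{1-\delta})}\operatorname{poly}(|I|)$ for any $\delta\in(0,1)$. This also holds for each fixed $k\ge1$, and for each fixed, sufficiently small $\varepsilon$.
3. With one AC loop, the winding-free problem is NP-hard for a fixed $\varepsilon>0$.

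*Proof:* Dinur's nearly linear PCP theorem [14] and the occurrence reduction of [15] provide constants $\Delta,\kappa$ and the following polynomial-time map. A 3-CNF formula of size $S$ is mapped to a formula $\Phi$ as above with $n\le S(\log S)^{O(1)}$. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates more than $\kappa n$ clauses of $\Phi$.

By Theorem 2, one $\varepsilon$-solution therefore decides the input. Taking $k=1$ proves statements 1 and 3.

For statement 2, note that $k/\varepsilon\le2n/\varepsilon_0$. The supposed algorithm would thus decide 3-SAT in time $2^{O(S^{1-\delta/2})}$. This applies to any fixed $k$. For fixed $\varepsilon\le\varepsilon_0$, take $k=n$. ∎

### E. Size of Exact Relaxations

**Definition 4.** A *semidefinite relaxation of size $s$* of a grid is a set $\mathcal R$ that contains the injection vectors $\mathbf P=(P_i)$ of all feasible states and is a linear image of an affine section of the real $s\times s$ positive semidefinite cone. It is *exact for all prices* if, for every componentwise positive $\boldsymbol\lambda$, the infimum of $\boldsymbol\lambda^{\mathrm T}\mathbf P$ over $\mathcal R$ equals its minimum over the feasible states.

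Arbitrary auxiliary variables and valid inequalities are allowed. By (2), the result of [1] provides such an exact relaxation of linear size for every strictly feasible grid with $k=0$.

**Theorem 3.** For every $n\ge2$, there is a uniform grid with one AC loop and $O(n^2)$ buses for which every semidefinite relaxation that is exact for all prices has size $2^{\Omega(n^{2/13})}$.

*Proof:* See Appendix C. ∎

## VI. Conclusion

In this paper, it was shown that the efficiency guarantee of the hybrid architecture does not survive the omission of a single conversion, unless P = NP. Under SH, omitting $k\ge1$ conversions leads to a worst-case running time of $\exp((k/\varepsilon)^{1\pm o(1)})$, up to polynomial factors.

These results do not imply that a particular partially converted grid is hard. The construction uses binding angle limits, ample reactive power, and many unidirectional HVDC lines. Its complete network need not be planar. It remains open whether the same exponent applies to planar grids, or to grids that are congested only by current limits.

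## Appendix A: Proof of Theorem 1

Let $\alpha$ be a rational number equal to a sufficiently small constant multiple of $\varepsilon$, up to a factor of two. All implied constants in this appendix are absolute.

Introduce a cost cap $d_0$. It suffices to give a test that either fails or returns a state with

$$f_m\le d_m+O(\alpha)\mu_m,\qquad m=0,\dots,M,\tag{8}$$

and that never fails if $d_0\ge f^\star$. Bisection then finds a successful cap $d_0\le f^\star+\alpha\mu_0$ in polynomially many steps.

*1) Lifting.* With $w_i=|V_i|^2$,

$$f_m=\sum_i[\mathbf C_m]_{i,i}w_i+\sum_{e=(i,j)}2\operatorname{Re}([\mathbf C_m]_{i,j}W_e)+\mathbf c_m^{\mathrm T}\mathbf p.$$

Regard $w_i$, $W_e$, and $\mathbf p$ as independent variables. Changing each by at most $\beta$ changes $f_m$ by at most $\beta\mu_m$. By Proposition 1, adding $\tau\rho_e^*$ to $W_e$ with $\tau\ge0$ increases no $f_m$.

*2) Decomposition.* For $k\ge1$, repeatedly delete leaves of the AC subgrid. Call the remaining buses of degree at least three *junctions*. If there are none, declare one remaining bus a junction. The remaining degrees satisfy $\sum(\deg-2)=2k-2$, so there are at most $2k$ junctions.

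The remaining branches split into *chains*, i.e., paths between possibly equal junctions with no junction inside. Their number exceeds the number of junctions by $k-1$, so it is at most $3k$. A chain is *short* if it has fewer than $\pi/\alpha$ branches, and *long* otherwise.

Call the junctions and the buses of short chains *anchors*. There are $O(k/\alpha)$ anchors. For $k=0$, there are no anchors or chains.

*3) Enumeration.* For each anchor, guess $\tilde V_i\in\alpha(\mathbb Z+\mathbf i\mathbb Z)$ with $1/4\le|\tilde V_i|\le3$. There are $(1/\alpha)^{O(k/\alpha)}$ joint guesses. For each, consider the bounded convex set given by

- $f_m\le d_m+\alpha\mu_m$ for $m=0,\dots,M$,
- $1/4\le w_i\le5$ for all buses and $|W_e|^2\le w_iw_j$ for all AC branches,
- $\big|w_i-|\tilde V_i|^2\big|\le6\alpha$ for all anchors, and
- $|W_e-\tilde V_i^*\tilde V_j|\le6\alpha$ for all branches of short chains.

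Suppose that $d_0\ge f^\star$, and take a guess within distance $\alpha$ of the voltages of an optimal state. That state satisfies the last two conditions with $5\alpha$ in place of $6\alpha$. Increasing all its $w_i$ by $\alpha/4$ gives the center of a ball of radius $\Omega(\alpha)$ inside the set.

The ellipsoid method [16] either finds a point of the set or certifies that it contains no such ball, in time $\operatorname{poly}(|I|,\log(1/\alpha))$. Hence, a point is found for some guess whenever $d_0\ge f^\star$.

*4) Recovery.* Take any point found. For each branch outside the short chains, move $W_e$ in the direction $\rho_e^*$ until $|W_e|^2=w_iw_j$. No $f_m$ increases.

Set $|V_i|=\sqrt{w_i}$ at all buses, and $\arg V_i=\arg\tilde V_i$ at the anchors. Then $V_i=\tilde V_i+O(\alpha)$ at the anchors, so $V_i^*V_j=W_e+O(\alpha)$ on short chains.

On a long chain, the signed sum of the angles $\arg W_e$ differs from the phase difference of its ends by at most $\pi$, modulo $2\pi$. Distribute this mismatch equally over its branches, which changes each angle by at most $\alpha$. The adjusted angles define the phases inside the chain.

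Finally, propagate the phases into the deleted trees using $\arg W_e$. For $k=0$, start from any bus. Now $V_i^*V_j=W_e+O(\alpha)$ on every AC branch, which proves (8). Computing with polynomially many bits adds only another $O(\alpha)$ error. ∎

## Appendix B: Proof of Theorem 2

Let $\Lambda=L$ for problem (1), and $\Lambda=1$ for the winding-free problem. For a small rational constant $\omega>0$, use the construction with

$$a=2\arctan\frac1{\big\lceil\sqrt{\Lambda/\omega}\,\big\rceil},\qquad\sigma=\tilde\gamma=\varepsilon=\frac{\omega^2}{\Lambda}.$$

Thus $\varepsilon_0=\omega^2$, and

$$a^2\Lambda\le4\omega,\qquad\varepsilon\le4\omega a^2.\tag{9}$$

The sines and cosines of $t$ and $a$ are ratios of polynomially bounded integers, and hence so are all data. The implied constants below do not depend on $\omega$, $k$, or $n$.

Let $\Phi$ be satisfiable, with $n_c\le\Delta n$ clauses, and consider an $\varepsilon$-solution.

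*1) Cost.* Let $\Gamma$ be the generation cost of the nominal connector draws. The loss term of the objective is $O(\varepsilon n)$. By Lemmas 1 and 2,

$$f_0=\Gamma-\sum_\ell G(\theta+x_\ell)+\sum_K\Big(\sum_{\ell\in K}p_{\ell K}-2r_K\Big)+O(\varepsilon n).$$

The constraint at bus $K$ gives

$$\sum_{\ell\in K}p_{\ell K}\ge r_K-O(\varepsilon).\tag{10}$$

The nominal state of a satisfying assignment is feasible and winding-free. Its cost is $\Gamma-kL(G_++G_-)-n_cu+O(\varepsilon n)$. As $\mu_0=O(n)$, comparing the two costs yields

$$\sum_\ell G(\theta+x_\ell)+\sum_Kr_K\ge kL(G_++G_-)+n_cu-O(\varepsilon n).$$

Insert $G(\theta+x)=G(\theta)+G'(\theta)x+O(a^2)$ for $|x|\le a$ on both sides. With (9), this gives

$$G'(\theta)\sum_\nu(-s_\nu)+\sum_K(u-r_K)\le O(a^2n).$$

Every summand is at least $-O(\varepsilon)$, by (6) and the DC limits. Therefore,

$$\sum_\nu|s_\nu|=O(a^2n),\qquad\sum_K|u-r_K|=O(a^2n).\tag{11}$$

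Since $u\ge ba/\Delta$, all but $O(an)$ clauses have $r_K\ge u/2$.

*2) Winding.* In problem (1), $\varepsilon L=\omega^2$. For small $\omega$, (7) shows that a ring with $z\ne0$ contributes at least $\pi$ to $\sum_\nu|s_\nu|$. By (11) and (9), such rings contain $O(a^2nL)=O(\omega n)$ variables in total. In the winding-free problem, there are no such rings.

On a ring with $z=0$, (6) and (7) give $\sum_\nu\varphi_\nu=O(\varepsilon L)$. The sum of $\varphi_\nu$ over all these rings is thus $O(\varepsilon n)$.

*3) Rounding.* Call a literal $\ell$ *active* if $p_{\ell K}\ge u/8$ for some $K$. Call a variable *ambiguous* if both its literals are active.

For small $\omega$, (5) and (9) imply $G(\theta+x_\ell)-G_-\ge u/16$ for an active literal. By (3),

$$x_\ell\ge-a+\frac a{32\Delta}.$$

If $\nu$ is ambiguous, (6) also gives

$$x_\nu\le-x_{\neg\nu}+O(\varepsilon)\le a-\frac a{64\Delta}.$$

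Hence $\varphi_\nu\ge a^2-x_\nu^2\ge a^2/(64\Delta)$. The rings with $z=0$ therefore contain $O(\varepsilon n/a^2)=O(\omega n)$ ambiguous variables. By step 2, the same bound holds for the entire grid.

Set a variable to true exactly if its positive literal is active. By (10), a clause with $r_K\ge u/2$ has a literal with $p_{\ell K}\ge u/6-O(\varepsilon)\ge u/8$. This literal is true unless its variable is ambiguous. The number of violated clauses is thus at most

$$O(an)+\Delta\cdot O(\omega n)=O(\sqrt\omega\,n),$$

which is below $\kappa n$ for a sufficiently small constant $\omega$. ∎

## Appendix C: Proof of Theorem 3

The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\operatorname{tr}(\mathbf X_i\mathbf Y_j)$ with real positive semidefinite $s\times s$ matrices. Three results are used.

- **(F1)** The slack matrix of the correlation polytope $\operatorname{conv}\{\mathbf y\mathbf y^{\mathrm T}:\mathbf y\in\{0,1\}^n\}$ has psd rank $2^{\Omega(n^{2/13})}$ [17, Th. 1.1 and Prop. 1.10].
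- **(F2)** Suppose that a set with a semidefinite representation of size $s$ contains finitely many given points and satisfies finitely many given linear inequalities. Then the matrix of their slacks has psd rank at most $s$ [18, Th. 3.3].
- **(F3)** The psd rank is lower semicontinuous [18, Th. 2.12].

Let $\Phi$ consist of all four two-literal clauses on each pair of $n$ variables. Use the construction with $k=1$, $\Delta=4(n-1)$, and $a=2\arctan(1/(200n))$. Let $\mathcal P_\sigma$ be the set of feasible injection vectors for slack $\sigma$. For an assignment $\mathbf y$, let $\mathbf P^{\mathbf y}\in\mathcal P_0$ belong to its nominal state, and let $\chi_K(\mathbf y)\in\{0,1\}$ indicate whether it satisfies $K$.

For $\sigma=\varepsilon=0$, the error terms in Lemmas 1 and 2 vanish. Since $|\sum_\nu s_\nu|\le2an<2\pi$, (7) gives $z=0$. Then (6) gives $s_\nu=\varphi_\nu=0$ for all $\nu$. Every feasible state thus defines an assignment $\mathbf y$, whose false literals have $x_\ell=-a$ and export nothing by (5). Consequently,

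$$r_K\le u\,\chi_K(\mathbf y),\tag{12}$$

with equality in the nominal state of $\mathbf y$.

The slack of a facet $h$ of the correlation polytope is a quadratic function $T_h(\mathbf y)$ with minimum zero on $\{0,1\}^n$. The constants and the functions $\chi_K$ span all quadratic functions on this cube. Moreover, $\sum_K\chi_K=3\binom n2$ is constant. One can therefore write

$$T_h=\text{const}-\sum_K\lambda_{hK}\chi_K,\qquad\lambda_{hK}\ge0.$$

Let the price vector $\boldsymbol\lambda_h$ equal $\lambda_{hK}/(\xi^2u)$ at each bus $K'$ and zero elsewhere. For $\sigma=0$, the injection at $K'$ is a constant minus $\xi^2r_K$. Hence, (12) yields

$$T_h(\mathbf y)=\boldsymbol\lambda_h^{\mathrm T}\mathbf P^{\mathbf y}-\min_{\mathbf P\in\mathcal P_0}\boldsymbol\lambda_h^{\mathrm T}\mathbf P.$$

For $\sigma>0$, define the matrix $T^\sigma$ by the same formula, with $\mathcal P_\sigma$ in place of $\mathcal P_0$ and with $\sigma$ added to every price. These prices are positive. By (F2), a relaxation that is exact for all prices has size at least the psd rank of $T^\sigma$.

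As $\sigma\downarrow0$, the compact sets of feasible states decrease to the feasible set for $\sigma=0$. Thus $T^\sigma\to T$. By (F3), the psd rank of $T^\sigma$ is at least that of $T$ for every sufficiently small rational $\sigma>0$. The corresponding grid is uniform, and (F1) completes the proof. ∎
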